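# Multiple importance sampling bounds by Russian roulette

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bound of Sbert, Havran and Szirmay-Kalos that compares the equal-count balance heuristic with an arbitrary one-sample multiple importance sampling (MIS) estimator. The right-hand side of the bound is exactly the variance of the competing estimator after Russian roulette, and the balance heuristic is a conditional expectation of that roulette estimator. One conditioning therefore proves the bound for all admissible weights, signed or not, without a separate optimality theorem for the balance heuristic. When the equal-count variance is finite and the integrand is not almost everywhere zero, the argument also yields their provably better one-sample estimator, without Lagrange multipliers. The saving concerns these general statements. The special case that compares two balance heuristics already had a proof of a few lines, which we do not claim to shorten.

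**Keywords:** Multiple importance sampling, Balance heuristic, Russian roulette, Rao–Blackwellization, Monte Carlo

## 1 Introduction

*Multiple importance sampling* [1, 2] estimates an integral $\mu$ by combining $n$ sampling techniques. The usual choice is the *balance heuristic* with equal counts, so it is natural to ask how much this choice can lose. Sbert, Havran and Szirmay-Kalos [3] answered the question in the one-sample model. If an estimator $\mathcal F^1$ selects technique $i$ with probability $\alpha_i$, then

$$
V[\hat{\mathcal F}^1_{\rm eq}]\le n\alpha_{\max}V[\mathcal F^1]+(n\alpha_{\max}-1)\mu^2. \tag{1}
$$

Their Theorem 1 treats a competitor that itself uses the balance heuristic, by comparing two variance integrals. They reach arbitrary weights through Veach's optimality theorem [2, Theorem 9.4], and a multi-sample left-hand side through a comparison from [4]. They also construct a one-sample estimator that improves on equal counts, using Lagrange multipliers, a Hessian computation and Veach's theorem again. Sbert and Elvira [5, Section 2.2] use the same two comparison theorems in later work.

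The tools we use instead are classical. Russian roulette was brought from particle transport to rendering by Arvo and Kirk [6]. Casella and Robert [7] average out the acceptance decisions of a rejection sampler, and Chen [8] compares rejection with importance sampling on an enlarged space. Mixture weights appear as a Rao–Blackwellization in Douc et al. [9].

The closest earlier results are two special cases of our Theorem 1. Medina-Aguayo and Everitt [10, Section 3.2] note that, for fixed selection probabilities, the Rao–Blackwellized estimator is optimal among non-negative weightings. Hesterberg's bound for defensive mixtures, reproduced in [11, Eq. 6], treats a competitor that uses a single technique. Our contribution is the observation that roulette on the *index of the technique* changes the selection probabilities at a price equal to the right-hand side of Eq. 1. The change of probabilities and the change of weights can then be handled in one step.

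Section 2 defines the estimators. Section 3 proves the bound, and Section 4 derives the provably better estimator. Section 5 gives examples, and Section 6 concludes. Appendix A treats multi-sample competitors, which need a sign condition.

## 2 MIS estimators

Let $f$ be real and integrable, with $\mu=\int f(x)\,dx$, and let $p_1,\dots,p_n$ be probability densities. For a probability vector $\alpha$, write $p_\alpha=\sum_i\alpha_ip_i$ and $\alpha_{\max}=\max_i\alpha_i$. As in [3], calligraphic letters denote one-sample estimators, a hat denotes the balance heuristic, and "eq" means $\alpha_i=1/n$. Pointwise conditions are understood almost everywhere, and variances may be infinite unless stated otherwise.

### 2.1 General one-sample estimator

Real weight functions $w_i$ are *admissible* for $\alpha$ if each $w_if$ is integrable and

$$
f(x)\ne0\ \Rightarrow\ \sum_i w_i(x)=1,\qquad \alpha_ip_i(x)=0\ \Rightarrow\ w_i(x)=0. \tag{2}
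$$

They may depend on $\alpha$. Draw an index $I$ with probabilities $\alpha$, then a point $X$ from $p_I$, and set

$$
\mathcal F^1=\frac{w_I(X)f(X)}{\alpha_Ip_I(X)}. \tag{3}
$$

Its mean is $\sum_i\int w_if\,dx=\mu$. Terms with a zero denominator are never sampled, and we omit them from sums and integrals. The average of $N$ independent copies is denoted by $\mathcal F$, so $V[\mathcal F]=V[\mathcal F^1]/N$.

### 2.2 Balance heuristic estimators

If $p_\alpha>0$ wherever $f\neq0$, the weights $w_i=\alpha_ip_i/p_\alpha$ (set to zero where $p_\alpha=0$) are admissible and give

$$
\hat{\mathcal F}^1_\alpha=\frac{f(X)}{p_\alpha(X)}. \tag{4}
$$

When $n$ divides $N$, the multi-sample estimator $\hat F_{\rm eq}$ averages $f/p_{\rm eq}$ over $N$ independent points, exactly $N/n$ from each technique.

The only outside fact needed for the bound is the law of total variance,

$$
V[Z]=V\big[E[Z\mid U]\big]+E\big[V[Z\mid U]\big], \tag{5}
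$$

valid for any integrable random variable $Z$ and any random element $U$.

## 3 The bound for the relative acceleration

We allow any selection probabilities $\beta$ on the left-hand side, since the proof is the same.

**Theorem 1** *Let $\mathcal F^1$ have selection probabilities $\alpha$ and admissible weights. Let $\beta$ be a probability vector and $K$ a number with $\alpha_i\le K\beta_i$ for all $i$. Then*

$$
V[\hat{\mathcal F}^1_\beta]\le K\,V[\mathcal F^1]+(K-1)\mu^2. \tag{6}
$$

*In particular, $\beta_i=1/n$ and $K=n\alpha_{\max}$ give Eq. 1.*

*Proof* Draw $I$ with probabilities $\beta$ and $X$ from $p_I$. Let the pair survive with probability $\alpha_I/(K\beta_I)$. Let $Z$ be $K$ times the expression in Eq. 3 if it survives, and $0$ otherwise.

The outcome "$(i,x)$ is drawn and survives" has density $\alpha_ip_i(x)/K$. Thus $Z$ is distributed as $K\mathcal F^1$ with probability $1/K$ and is $0$ otherwise. Since $X$ has density $p_\beta$,

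$$
E[Z\mid X=x]=\frac1{p_\beta(x)}\sum_i\frac{\alpha_ip_i(x)}{K}\cdot\frac{K\,w_i(x)f(x)}{\alpha_ip_i(x)}=\frac{f(x)}{p_\beta(x)}.
$$

By Eq. 5, $V[\hat{\mathcal F}^1_\beta]\le V[Z]=K\big(V[\mathcal F^1]+\mu^2\big)-\mu^2$. □

**Corollary 1** *Let $\mathcal F$ average $N$ independent copies of a one-sample estimator with admissible weights. Then*

$$
V[\hat F_{\rm eq}]\le V[\hat{\mathcal F}_{\rm eq}]\le n\alpha_{\max}V[\mathcal F]+\frac{n\alpha_{\max}-1}{N}\mu^2\le nV[\mathcal F]+\frac{n-1}{N}\mu^2, \tag{7}
$$

*where the first inequality assumes that $n$ divides $N$.*

*Proof* Independence gives $NV[\hat F_{\rm eq}]=E\big[V[\hat{\mathcal F}^1_{\rm eq}\mid I]\big]$, so the first inequality follows from Eq. 5. The second is Eq. 1 divided by $N$. The third uses $\alpha_{\max}\le1$. □

This proves Theorem 1 of [3], its corollary and all the extensions stated there (Eqs. 29 and 32–35 of that paper).

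### 3.1 Discussion

The proof of Theorem 1 uses one inequality and no optimization over weight functions. Veach's optimality theorem, an input to the argument in [3], is now the case $\beta=\alpha$, $K=1$. Hesterberg's bound is the case $\alpha=(1,0,\dots,0)$, $K=1/\beta_1$.

The proof also explains the additive term: $(K-1)\mu^2$ is the variance that roulette gives to the constant estimator $\mu$. It is paid on every sample, so it decreases with $N$ at the same rate as the other terms of Eq. 7.

Written in densities, the conditioning step amounts to the Cauchy–Schwarz estimate

$$
f^2=\Big(\sum_iw_if\Big)^2\le Kp_\beta\sum_i\frac{(w_if)^2}{\alpha_ip_i}.
$$

Dividing by $p_\beta$, integrating and subtracting $\mu^2$ gives Eq. 6 again, for readers who prefer an analytic version.

## 4 A provably better one-sample estimator

Fix weights that are admissible for equal selection probabilities, and put

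$$
M_i=\left(\int\frac{w_i^2f^2}{p_i}\,dx\right)^{1/2},\qquad S=\sum_iM_i.
$$

Assume $0<S<\infty$. If $M_i=0$, then $w_if=0$ and we may replace $w_i$ by $0$. The weights are then admissible for every $\alpha$ with $\alpha_i>0$ whenever $M_i>0$.

The next statement combines Theorem 2 and Eqs. 46–48 of [3]. The rule in its first part has the form of Neyman's allocation [12].

**Theorem 2** *For fixed weights with $0<S<\infty$, the variance $V[\mathcal F^1]$ is minimized over these $\alpha$ exactly at $\alpha_i^*=M_i/S$. If the weights are $w_i=p_i/\sum_kp_k$, then moreover*

$$
V[\hat{\mathcal F}^1_{\alpha^*}]\le S^2-\mu^2=V[\hat{\mathcal F}^1_{\rm eq}]-\sum_{i<j}(M_i-M_j)^2. \tag{8}
$$

*Proof* The random variable $M_I/\alpha_I$ has mean $S$. It has the same second moment as $\mathcal F^1$, namely $\sum_iM_i^2/\alpha_i$. Hence

$$
V[\mathcal F^1]=S^2-\mu^2+V[M_I/\alpha_I]. \tag{9}
$$

The last term vanishes exactly when $\alpha=\alpha^*$, which proves the first claim. Theorem 1 with $\alpha=\beta=\alpha^*$ and $K=1$ gives the inequality in Eq. 8.

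For the equality, take $\alpha_i=1/n$ in Eq. 9. With the stated weights, $\mathcal F^1=\hat{\mathcal F}^1_{\rm eq}$, and $V[nM_I]=n\sum_iM_i^2-S^2=\sum_{i<j}(M_i-M_j)^2$. □

For these weights, the assumption $0<S<\infty$ says that $f$ is not almost everywhere zero and that $V[\hat{\mathcal F}^1_{\rm eq}]$ is finite. The improvement is strict unless all the $M_i$ are equal.

## 5 Results for 1D functions

Divide $[0,1]$ into $n\ge2$ equal intervals, let $p_i$ be uniform on the $i$th, and take $f=\sum_ib_ip_i$. When all $\alpha_i$ are positive,

$$
V[\hat{\mathcal F}^1_\alpha]=\sum_i\frac{b_i^2}{\alpha_i}-\Big(\sum_ib_i\Big)^2.
$$

For the weights of Eq. 8, we have $M_i=|b_i|$.

**Example 1 (the bound is attained).** Take $f=p_j$ with $\alpha_j=\alpha_{\max}$, and $\mathcal F^1=\hat{\mathcal F}^1_\alpha$. Both sides of Eq. 1 equal $n-1$.

**Example 2 (the acceleration is unbounded).** As in Example 4 of [3], take $f=p_\alpha$ with $\alpha$ not uniform. Then $V[\hat{\mathcal F}^1_\alpha]=0$, while $V[\hat{\mathcal F}^1_{\rm eq}]=n\sum_i\alpha_i^2-1>0$. No purely multiplicative bound can therefore replace Eq. 1. Equality holds in Eq. 8.

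**Example 3 (sampling costs).** Theorem 2 concerns variance only. For sampling costs $c_i$, Theorem 4 of [3] asserts that $\alpha_i\propto M_i/\sqrt{c_i}$ improves on equal counts in cost times variance, provided that the $\alpha_i$ decrease with the costs. We do not reprove that assertion, because it fails as stated.

Take $n=2$, $f=1$ and $(c_1,c_2)=(1,4)$. Equal counts have variance $0$. The rule gives $\alpha=(2/3,1/3)$, with mean cost $2$ and variance $1/8$. In the proof in [3], the term $\mu^2\sum_i\alpha_ic_i$ is subtracted in Eq. 70, so the upper bound on the mean cost in Eq. 72 points in the wrong direction.

## 6 Conclusions

The one-sample balance heuristic with equal counts is the conditional expectation of any admissible one-sample competitor subjected to a suitable Russian roulette. This gives the bound of [3] with its exact constants and without prior optimality results. Together with the identity in Eq. 9, it also gives their variance-improving allocation without differentiation.

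## Appendix A: Multi-sample competitors

Suppose that $F$ takes $N_i=\alpha_iN\ge1$ independent points $X_{ij}$ from technique $i$ and uses admissible weights:

$$
F=\sum_i\frac1{N_i}\sum_{j=1}^{N_i}\frac{w_i(X_{ij})f(X_{ij})}{p_i(X_{ij})}.
$$

Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $w_if/p_i$ under $p_i$. Then $\mu=\sum_i\mu_i$ and $V[F]=\sum_i\sigma_i^2/N_i$.

Veach's bound for such competitors [2, Theorem 9.5] is neither proved nor refuted in [3], which objects to its proof when the weights depend on the counts. The following is essentially Veach's argument. That dependence causes no difficulty if the competitor's weight functions are held fixed throughout.

**Proposition 1** *If $n$ divides $N$ and all $\mu_i\ge0$, as happens when $f$ and the weights are non-negative, then*

$$
V[\hat F_{\rm eq}]\le n\alpha_{\max}V[F]+\frac{n-1}{N}\mu^2.
$$

*Proof* Use the given functions $w_i$ in a one-sample estimator with equal selection probabilities. The first inequality of Eq. 7 and Theorem 1 with $K=1$ give

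$$
NV[\hat F_{\rm eq}]\le V[\hat{\mathcal F}^1_{\rm eq}]\le n\sum_i(\sigma_i^2+\mu_i^2)-\mu^2.
$$

Now apply $\sum_i\sigma_i^2\le N\alpha_{\max}V[F]$ and $\sum_i\mu_i^2\le\mu^2$. □

Kondapaneni et al. [13] showed that signs matter in multi-sample bounds of this kind, and the sign condition cannot simply be dropped here. On $[0,1]$, take $p_1=1$, $p_2=2x$, $f=p_1-p_2$, $w_1=p_1/f$ and $w_2=-p_2/f$. Then $F=\mu=0$ almost surely, whereas $V[\hat F_{\rm eq}]>0$.
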